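# On the Optimal Rate of Regression in Reproducing Kernel Hilbert Spaces for General Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax excess risk of regression in a ball of a Reproducing Kernel Hilbert Space (RKHS) with a bias, for every bounded kernel and every convex Lipschitz loss. Up to the cube of a logarithm, it is the value of a two-point problem in which the kernel enters only through the $V_\gamma$ dimension of the ball. Nothing is assumed about the eigenvalues, the curvature of the loss or the noise. The result is derived from a formula for general bounded losses, which need not be convex or continuous. Up to logarithms, this formula is the best bound that scale-sensitive dimensions can give. It also identifies the losses that can be learned in an infinite dimensional RKHS.

## 1 Introduction

This paper computes how well one can learn in a ball of an RKHS, as a function of the kernel, the loss and the number $n$ of examples. Take two distributions $P_0,P_1$ on a pair of labels, at Hellinger distance $h$, whose optimal predictions are $2\gamma$ apart. Let $\Delta(P_0,P_1)$ be the extra loss caused by not knowing which of them is in force. We show that for every bounded kernel and every convex Lipschitz loss the minimax excess risk is

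$$\rho_n=\sup\{\Delta(P_0,P_1)\ :\ n\,h^2(P_0,P_1)\le 1+V_\gamma\},$$

up to the cube of a logarithm. We proceed in two stages. First we treat general losses, and reduce the worst class of given dimension to a problem about a single prediction. Then we solve that problem for convex losses, and find that every RKHS ball is a worst class.

Evgeniou and Pontil [10] bounded the $V_\gamma$ dimension for the $L_p$ and $\epsilon$-insensitive losses. They closed by pointing to more general losses, to the role of $\epsilon$, and to bounds on generalization. Our results address all three, with lower bounds as well as upper bounds. They also show that, for a convex loss, arbitrary distributions are at most logarithmically harder than those with two label values and an optimal predictor inside the class.

Earlier sharp results restrict the loss. Optimal rates are known for the square loss [7, 14, 20], for sequential prediction with the logarithmic loss [6], and for finite classes under several losses [4]. Fast rates for kernels have been proved under variance conditions [5] and under self-concordance [11]. The closest work is that of Rakhlin and Sridharan [13] on online regression with general losses, whose upper and lower bounds match under convexity and smoothness conditions. We know of no earlier matching bounds for all convex losses. The quantity $\rho_n$ is modelled on the Hellinger modulus of Donoho and Liu [9].

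Section 2 gives the setting. Section 3 proves the formula for general losses. Section 4 proves the result for convex losses and works out examples. Section 5 discusses what remains open. The lemmas are proved in the Appendix.

## 2 Background and Motivation

Inputs lie in a set $\mathcal X$, labels in a set $\mathcal Y$, and predictions in $T=[-1,1]$. A loss is a function $L:\mathcal Y\times T\to[0,B]$ that is Borel in the prediction. Throughout, we assume that $\mathcal Y$ is finite or that every $L(y,\cdot)$ is lower semicontinuous. For a distribution $P$ on $\mathcal Y$ we write
$$H(P)=\inf_{t\in T}\mathbb E_PL(Y,t),$$
and we call a minimizer an *optimal prediction* for $P$. The function $H$ is concave.

A learning rule receives $n\ge2$ independent examples from an unknown distribution $P$ on $\mathcal X\times\mathcal Y$, and the input of a further example $(X,Y)$. It returns a possibly random prediction $\hat t\in T$. The minimax excess risk of a class $\mathcal F\subset T^{\mathcal X}$ is
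$$\mathcal E_n(\mathcal F)=\inf_{\text{rules}}\ \sup_P\Big[\mathbb E L(Y,\hat t)-\inf_{f\in\mathcal F}\mathbb E L(Y,f(X))\Big].$$

To avoid questions of measurability, data distributions have finite support, of any size. A measurable rule keeps its guarantee for every $P$, as one sees by applying the guarantee to the empirical measure of a very large sample.

The letter $C$ denotes absolute constants, and $\mathrm I(\cdot\,;\cdot)$ is mutual information.

**Definition 2.1** *A class $\gamma$-shatters $x_1,\dots,x_k$ if there are levels $a_i$ such that, for each $s\in\{\pm1\}^k$, some $f_s$ in the class has $s_i(f_s(x_i)-a_i)\ge\gamma$ for all $i$. The largest such $k$ is the dimension $\mathrm{fat}_\gamma$. The $V_\gamma$ dimension is defined in the same way with all levels equal.*

**Theorem 2.1** (Alon et al. [1]) *Let $\mathcal F\subset T^{\mathcal X}$ and $0<\eta\le1$. On any $m$ points, $\mathcal F$ contains an $\eta$-cover $\mathcal C$ in the maximum norm with*
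$$\log|\mathcal C|\le C\big(1+\mathrm{fat}_{\eta/4}(\mathcal F)\big)\log^2(2m/\eta).$$

Let $K$ be a kernel with $K(x,x)\le R^2$. From now on $V_\gamma$ is the dimension of the ball $\{\|f\|_K\le A\}$ itself, with no loss applied. It is well known that $V_\gamma\le R^2A^2/\gamma^2$. We put
$$d(\gamma)=1+V_\gamma,\qquad \mathcal H_A=\{\mathrm{clip}(f+b):\ \|f\|_K\le A,\ b\in\mathbb R\},$$
where clip is the projection onto $T$. The next lemma contains the geometry that we need. Its first part is standard (see [12]).

**Lemma 2.1**

1. *If the ball $\gamma$-shatters $k$ points, it takes every vector of values in $[-\gamma,\gamma]^k$ on them.*
2. *$d(a\gamma)\ge d(\gamma)/(2a^2)$ for all $a\ge1$.*
3. *$\mathrm{fat}_\gamma(\mathcal H_A)\le2d(\gamma)$.*

### 2.1 Why uniform convergence is not enough

The usual route bounds the dimension of the class of losses $L(y,f(x))$ and appeals to uniform convergence. This cannot determine $\mathcal E_n$.

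For the square loss, the empirical risk of a single function already fluctuates by $n^{-1/2}$. Yet in a fixed finite dimensional RKHS, $\mathcal E_n$ is of order $1/n$ up to logarithms. For the loss $\mathbf 1[t>0]$ in an infinite dimensional RKHS, uniform convergence fails altogether, although always predicting $0$ is optimal. We therefore keep the class and the loss apart.

## 3 A formula for general loss functions

Fix $J\ge1$, and put $\gamma_j=2^{-j}$ and $\ell=J+\log n$.

**Definition 3.1** *A scalar model is a family of finitely valued random variables $(U,\Theta,\Theta_1,\dots,\Theta_J,Y)$ with*
$$Y\in\mathcal Y,\qquad\Theta\in T,\qquad\Theta_j\in T\cap\gamma_j\mathbb Z,\qquad|\Theta-\Theta_j|\le\gamma_j .$$
*Its value is $\mathbb EH(P_{Y|U})-\mathbb EL(Y,\Theta)$. For $r=(r_1,\dots,r_J)$, let $\Psi(r)$ be the supremum of the values of models satisfying*
$$\mathrm I(\Theta_1,\dots,\Theta_j;Y\mid U)\le r_j\qquad(1\le j\le J).$$

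Here $U$ is what the learner knows, $\Theta$ is the prediction of a competitor, and $\Theta_j$ describes that prediction at scale $\gamma_j$. The function $\Psi$ depends only on the loss. It is a multiscale form of Stratonovich's value of information [17].

We have
$$\Psi(ar)\le a\Psi(r)\qquad(a\ge1).\tag1$$
To see this, use a given model with probability $1/a$. Otherwise use a constant label and a nearly optimal constant prediction. Record the choice in $U$.

**Theorem 3.1** *Let $1\le v_1\le\dots\le v_J$.*

1. *If $\mathrm{fat}_{\gamma_j/16}(\mathcal F)\le v_j$ for all $j$, then*
$$\mathcal E_n(\mathcal F)\le\Psi(C\ell^2v/n)\le C\ell^2\,\Psi(v/n).$$
2. *There is a class $\mathcal F$ on a finite domain such that*
$$\mathcal E_n(\mathcal F)\ge\Psi(v/n)-Bn^{-10},$$
*while $\mathrm{fat}_\gamma(\mathcal F)\le C\ell^3v_j$ for $\gamma>\gamma_j$, and $\mathrm{fat}_\gamma(\mathcal F)\le C\ell^3(v_J+n)$ for all $\gamma>0$.*

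For example, take $v_j=(16/\gamma_j)^p$ and $J=\lceil p^{-1}\log_2n\rceil$. Then $\Psi(v/n)$ is the worst rate among classes of dimension $\gamma^{-p}$, up to logarithmic factors in the rate and the dimension and the term $Bn^{-10}$.

Part 1 uses the chain rule for information as in [19, 20], at all scales at once as in [2]. Part 2 uses soft covering by superposition codes [8, 18].

**Proof of part 1.** We use the Kneser–Fan minimax theorem [16]. It allows us to exchange minimum and supremum for a function that is affine in two variables ranging over convex sets, provided the minimizing variable ranges over a compact set and the function is lower semicontinuous in it.

If $L$ is lower semicontinuous, the rules form a product of weakly compact sets of probability measures, and the theorem applies. If $\mathcal Y$ is finite, replace each random prediction by its vector of expected losses and take the closure in $\mathbb R^{\mathcal Y}$. This does not change $\mathcal E_n$. In both cases it is enough to bound the Bayes excess risk under a finitely supported prior on pairs $(P,f)$ with $f\in\mathcal F$.

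Draw $(P,f)$ from the prior, then draw $n+1$ examples from $P$. Put $\mathbf X=(X_1,\dots,X_{n+1})$. By exchangeability, for each $i$ the Bayes excess risk equals
$$\mathbb EH\big(P_{Y_i|\mathbf X,(Y_k)_{k\ne i}}\big)-\mathbb EL(Y_i,f(X_i)).$$
Since $H$ is concave, this does not decrease if we drop $Y_{i+1},\dots,Y_{n+1}$ from the conditioning. Let $i$ be uniform, and put
$$U=(i,\mathbf X,Y_1,\dots,Y_{i-1}),\qquad Y=Y_i,\qquad\Theta=f(X_i).$$
The Bayes excess risk is then at most $\mathbb EH(P_{Y|U})-\mathbb EL(Y,\Theta)$.

Theorem 2.1 gives $(\gamma_j/4)$-covers $\mathcal C_j\subset\mathcal F$ on $\mathbf X$ with $\log|\mathcal C_j|\le C\ell^2v_j$. Put $f_{J+1}=f$. Let $f_j$ be the element of $\mathcal C_j$ nearest to $f_{j+1}$, with ties broken in a fixed order. Then $|f-f_j|\le\gamma_j/2$ on $\mathbf X$.

Let $\Theta_j$ be $f_j(X_i)$ rounded to the nearest multiple of $\gamma_j$. This defines a scalar model. Given $\mathbf X$, the function $f_j$ determines $f_1,\dots,f_{j-1}$. So by the chain rule
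$$\mathrm I(\Theta_1,\dots,\Theta_j;Y\mid U)\le\frac{\mathrm I(f_j;Y_1,\dots,Y_{n+1}\mid\mathbf X)}{n+1}\le\frac{C\ell^2v_j}{n}.$$
This proves the first inequality, and (1) gives the second. $\square$

**Proof of part 2.** Put $\eta=n^{-10}/3$ and $m=n+1+\lceil\log_2(1/\eta)\rceil$. Fix a model that is feasible for $r=v/n$ and has value at least $\Psi(v/n)-B\eta$. An input is a pair $x=(u,z)$, where $u$ has the law of $U$ and $z$ is independent and uniform on $\{0,1\}^m\setminus\{0\}$.

*The class.* Take a tree of depth $J$ in which each node of depth $j-1$ has
$$M_j=\lceil\exp(4ev_j+C_1\ell^2)\rceil$$
children, where $C_1$ is a large absolute constant. Attach a random table $\theta_a(x)$ to each node $a$ of depth $j\ge1$. The entry $\theta_a(x)$ is drawn from the law of $\Theta_j$ given that $U=u$ and that $\Theta_1,\dots,\Theta_{j-1}$ are the entries of the ancestors of $a$ at $x$. Fresh randomness is used for each node and each input.

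For a leaf $a$, let $q_{a,x}$ be the quantile function of $\Theta$ given $u$ and the entries at $x$ along the path to $a$. It is nondecreasing on $[0,1)$ and takes values in the support of that conditional law. For $\xi\in[0,1)^m$ put
$$f_{a,\xi}(x)=q_{a,x}(\langle\xi,z\rangle\bmod1).$$
These functions form $\mathcal F$. The distribution attached to $(a,\xi)$ draws the label at $x$ from the law of $Y$ given $u$, the entries along the path, and $\Theta=f_{a,\xi}(x)$.

*Its dimension.* Suppose that $k$ points are $\gamma$-shattered. Two functions whose leaves have a common ancestor of depth $j$ differ by at most $2\gamma_j$. So if $\gamma>\gamma_j$, then $2^k\le M_1\cdots M_j$, which is the first bound.

For any $\gamma$, fix the leaf. Whether $f_{a,\xi}(x)$ exceeds a given level is decided by comparing $\langle\xi,z\rangle$ with $2m$ constants. Now $N$ affine functions on $\mathbb R^m$ have at most $(2N+1)^m$ sign patterns. Hence $2^k\le M_1\cdots M_J(4km+1)^m$, which gives the second bound.

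*Its risk.* Choose $a$ and $\xi$ uniformly and draw $n+1$ examples. On average over the tables, the risk of $f_{a,\xi}$ is $\mathbb EL(Y,\Theta)$.

Except with probability $2^{n+1-m}\le\eta$, the vectors $z_1,\dots,z_{n+1}$ are linearly independent modulo 2. In that case no nontrivial integer combination of them vanishes, so the numbers $\langle\xi,z_i\rangle\bmod1$ are independent and uniform.

**Lemma 3.1** *Fix such $z_1,\dots,z_{n+1}$. Let $Q$ be the law of the $n+1$ labels given the tables and the inputs, and let $\Pi=\bigotimes_iP_{Y|U=u_i}$. If $C_1$ is large enough, then $\mathbb E\,\mathrm{KL}(Q\|\Pi)\le\eta^2$.*

Under $\Pi$, any rule loses at least $H(P_{Y|U=u_{n+1}})$ in expectation on the last label, even if it knows the tables. By Pinsker's inequality, the Bayes risk averaged over the tables is therefore at least $\mathbb EH(P_{Y|U})-2B\eta$. So some choice of tables gives $\mathcal E_n(\mathcal F)\ge\Psi(v/n)-3B\eta$. $\square$

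The theorem decides which losses can be learned with kernels. Put
$$\omega(\gamma)=\sup_{P,\Gamma}\Big[H(P)-\mathbb E_P\inf_{t\in\Gamma}L(Y,t)\Big],$$
where $P$ is a distribution on $\mathcal Y$ and $\Gamma\subset T$ is an interval of length at most $2\gamma$.

**Corollary 3.1** *If the RKHS is infinite dimensional and $A>0$, then $\lim_n\mathcal E_n(\mathcal H_A)=\omega(0+)$. In particular $\mathcal H_A$ can be learned if and only if $\omega(0+)=0$.*

**Proof.** In any scalar model, Pinsker's inequality gives
$$\mathbb EH(P_{Y|U})\le\mathbb EH(P_{Y|U,\Theta_J})+B\sqrt{r_J}\le\mathbb EL(Y,\Theta)+\omega(\gamma_J)+B\sqrt{r_J}.$$
Apply part 1 with $v_j=2d(\gamma_j/16)$. Letting $n\to\infty$ and then $J\to\infty$ gives the upper bound.

For the lower bound, fix $k$ and take $\gamma$ so small that the ball $\gamma$-shatters $k$ points. Label these points independently from $P$, and use the uniform distribution on the labelled points. By Lemma 2.1, $\mathcal H_A$ takes arbitrary values in $\Gamma$ on them. The test point is absent from the sample with probability at least $1-n/k$, and then the learner loses at least $H(P)$ on average. So $\mathcal E_n\ge\omega(0+)-Bn/k$ for every $k$. $\square$

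## 4 A sharper computation for convex loss functions

The class in part 2 of Theorem 3.1 is designed to be hard. We now show that for a convex loss every RKHS ball is as hard as its dimension allows.

For distributions $P_0,P_1$ on $\mathcal Y$ put
$$h^2=\sum_y\Big(\sqrt{P_0(y)}-\sqrt{P_1(y)}\Big)^2,\qquad\Delta=H\Big(\frac{P_0+P_1}2\Big)-\frac{H(P_0)+H(P_1)}2 .$$
With $e_i(t)=\mathbb E_{P_i}L(Y,t)-H(P_i)$, we have
$$2\Delta=\inf_t\,[e_0(t)+e_1(t)].\tag2$$

Call the pair *admissible* if both distributions are concentrated on the same two labels, and they have optimal predictions $t_0\ne t_1$ with
$$n\,h^2\le d(|t_0-t_1|/2).$$
Let $\rho_n$ be the supremum of $\Delta$ over admissible pairs, or $0$ if there are none.

**Theorem 4.1** *For every bounded kernel, every $A$ and every $n\ge2$:*

1. *For any loss, $\mathcal E_n(\mathcal H_A)\ge\rho_n/32$. This holds already for distributions under which some $f\in\mathcal H_A$ makes an optimal prediction at every input.*
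2. *If every $L(y,\cdot)$ is convex and $\Lambda$-Lipschitz, then*
$$\mathcal E_n(\mathcal H_A)\le C\rho_n\log^3(n\Lambda/\rho_n),$$
*where the right side is $0$ if $\rho_n=0$.*

For a fixed convex Lipschitz loss, inequality (8) in the Appendix shows that $\rho_n$ is either zero or at least a constant times $1/n$. So the logarithm is $O(\log n)$, uniformly in the kernel and in $A$.

**Proof of part 1.** This is Assouad's argument [3]. Take an admissible pair, and put $\gamma=|t_0-t_1|/2$ and $k=\max(V_\gamma,1)$. Then $nh^2\le2k$.

There are $k$ points such that, for each $s\in\{0,1\}^k$, some $f\in\mathcal H_A$ has $f(x_i)=t_{s_i}$ for all $i$. If $V_\gamma\ge1$, this follows from Lemma 2.1 with the bias $(t_0+t_1)/2$. Otherwise constants suffice. Let the input be uniform on these points, and let the label at $x_i$ have law $P_{s_i}$.

Let $Q,Q'$ be the laws of the sample for two vectors $s$ that differ only in coordinate $i$. Then
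$$\sum\sqrt{QQ'}=\Big(1-\frac{h^2}{2k}\Big)^n\ge\frac14,\qquad\sum\min(Q,Q')\ge\frac12\Big(\sum\sqrt{QQ'}\Big)^2\ge\frac1{32}.$$
By (2), the expected excess losses at $x_i$ under these two distributions average at least $\Delta/32$. Averaging over $s$ and $i$ gives the claim. $\square$

**Proof of part 2.** The main step bounds what can be gained by moving an optimal prediction a distance $\gamma$, on the advice of one bit.

**Lemma 4.1** *Let $L$ be as in part 2. Let $t_0$ be an optimal prediction for the law of $Y$, let $t_0+\gamma\in T$, and let $b\in\{0,1\}$ be jointly distributed with $Y$. Then*
$$\mathbb E\big[b\,\big(L(Y,t_0)-L(Y,t_0+\gamma)\big)\big]\le C\rho_n\Big(1+\frac{n\,\mathrm I(b;Y)}{d(\gamma)}\Big).$$
*The same holds for a move to $t_0-\gamma$.*

The difficulty is that the optimal prediction given $b=1$ may be much further away than $\gamma$. The proof finds an admissible pair at another location and scale, and pays for the change of scale with part 2 of Lemma 2.1.

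By Theorem 3.1 and Lemma 2.1, it is enough to bound the value of a scalar model with $r_j=C\ell^2d(\gamma_j)/n$. Let $t=t(U)$ be an optimal prediction for $P_{Y|U}$, and put $g(a)=L(Y,t)-L(Y,t+a)$. The value of the model is
$$\mathbb Eg\big((\Theta-t)_+\big)+\mathbb Eg\big(-(t-\Theta)_+\big).$$
We bound the first term. The second is symmetric.

Put $a_0=0$, and let $a_j$ be the largest multiple of $\gamma_j$ that does not exceed $\max_{i\le j}(\Theta_i-\gamma_i-t)_+$. Then
$$a_{j-1}\le a_j\le(\Theta-t)_+\le a_j+3\gamma_j .$$
Hence $a_j-a_{j-1}=\gamma_j(b_{j1}+\dots+b_{j6})$, where the bits $b_{jk}$ are functions of $(U,\Theta_1,\dots,\Theta_j)$. They vanish unless $t+\gamma_j\in T$.

The function $g$ is concave and $g(0)=0$, so it is subadditive on nonnegative arguments. Therefore
$$g\big((\Theta-t)_+\big)\le\sum_{j=1}^J\sum_{k=1}^6b_{jk}\,g(\gamma_j)+3\Lambda\gamma_J .$$
Apply Lemma 4.1 to each term conditionally on $U$, and use $\mathrm I(b_{jk};Y\mid U)\le r_j$. This gives
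$$\mathcal E_n(\mathcal H_A)\le CJ(J+\log n)^2\rho_n+6\Lambda2^{-J}.$$
If $\rho_n=0$, let $J\to\infty$. Otherwise note that $\rho_n\le\Lambda$ by (2), and take $J=\lceil\log_2(2\Lambda/\rho_n)\rceil$. $\square$

We now evaluate the rate for the $\epsilon$-insensitive and $L_p$ losses, with $\mathcal Y=[-1,1]$.

*The $\epsilon$-insensitive loss, $0\le\epsilon<1$.* Only labels at distance $2\epsilon+2\gamma$ with $0<\gamma\le1-\epsilon$ contribute. If one of them has probability $q$, then $H=2\gamma\min(q,1-q)$. So $\Delta$ vanishes unless $q_0<1/2<q_1$ (or the reverse). In that case $\Delta=2\gamma\min(1/2-q_0,\,q_1-1/2)$, and the nearest optimal predictions are $2\gamma$ apart. Maximizing, and using part 2 of Lemma 2.1, gives
$$\rho_n\asymp(1-\epsilon)\min\Big(1,\sqrt{(1+V_{1-\epsilon})/n}\Big).$$
The constants are absolute, so this gives the dependence on $\epsilon$ for every kernel.

*The $L_p$ loss, $p>1$.* With constants depending on $p$,
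$$\rho_n\asymp\sup_{\gamma\le1}\min\big(\gamma^2,\,d(\gamma)/n\big).$$
The labels $\pm1$ with probabilities $1/2\pm\delta$ give the lower bound.

For the upper bound, direct differentiation gives $-H''(q)\lesssim1/(q(1-q))$ for any two labels. So $\Delta$ is at most a constant times the Jensen–Shannon divergence, which is at most $h^2$. Also $2\Delta\le e_0(t_1)+e_1(t_0)\lesssim\gamma h$. Hence $\Delta\lesssim\tilde\gamma^2$, where $\tilde\gamma=\frac12\min(h,\sqrt{\gamma h})$. Admissibility and Lemma 2.1 give $d(\tilde\gamma)\gtrsim n\tilde\gamma^2$.

*The nonconvex $L_p$ loss, $0<p<1$.* Up to logarithms,
$$\mathcal E_n(\mathcal H_A)\approx\sup_{\gamma\le1}\gamma^p\min\big(1,\sqrt{d(\gamma)/n}\big).$$
Part 1 with the labels $\pm\gamma$ gives the lower bound.

For the upper bound, take a scalar model and let $Y'$ be a fresh copy of $Y$ given $U$. Then $\mathbb EH(P_{Y|U})\le\mathbb EL(Y',\Theta_J)$. With $\Theta_0=0$, the increments $L(y,\Theta_j)-L(y,\Theta_{j-1})$ are at most $(3\gamma_j)^p$ in absolute value. Pinsker's inequality now gives
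$$\Psi(r)\le\gamma_J^p+C\sum_j\gamma_j^p\min(1,\sqrt{r_j}),$$
and we apply Theorem 3.1 with $J=\lceil p^{-1}\log_2n\rceil$.

## 5 Conclusion

For a convex Lipschitz loss, the function $\gamma\mapsto V_\gamma$ determines the optimal rate of learning in an RKHS ball, up to a logarithmic factor. For a general loss, scale-sensitive dimensions determine the rate of the worst class.

The first statement cannot hold for all losses. Take $\mathcal Y=\{\pm1\}$, and let $L(y,t)$ be $0$ if $t\ne0$ and $y\sin(1/t)>0$, and $1$ otherwise. Take $K(x,x')=xx'$ and $A=1$. The domains $\{1\}$ and $(0,1]$ give the same $V_\gamma$ at every scale. On the first domain $\mathcal E_n\to0$. On the second, the signs of $\sin(1/(wx))$ at the points $x=2^{-i}/\pi$ follow the binary digits of $1/w$. Every finite labelling of these points is realized, so $\mathcal E_n\ge1/2$.

Two questions remain. We have not determined the best power of the logarithm. Also, the optimal rule comes from a minimax theorem and may predict with a function outside $\mathcal H_A$. We do not know whether a polynomial time rule attains the same rate for every convex loss.

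## Appendix

### Proof of Lemma 2.1

*Part 1.* The vectors of values on the $k$ points form a closed convex symmetric set. The functions $(f_s-f_{-s})/2$ show that its support function is at least $\gamma\|\cdot\|_1$. So it contains $[-\gamma,\gamma]^k$. The same argument applies to the ball plus constants.

*Part 2.* Let $G$ be the Gram matrix of $V_\gamma$ shattered points. The least squared norm of a function with values $u$ on them is $u^\top G^{-1}u$. By part 1, $u^\top G^{-1}u\le A^2/\gamma^2$ whenever $\|u\|_\infty\le1$.

Put $k=\lceil a^2\rceil$, and choose $k$ disjoint blocks of $\lfloor V_\gamma/k\rfloor$ points. Let $u_i$ maximize $u^\top G^{-1}u$ among vectors that are $\pm1$ on block $i$ and zero elsewhere. Averaging the last inequality over $u=\sum_i\pm u_i$ gives
$$\sum_iu_i^\top G^{-1}u_i\le A^2/\gamma^2 .$$
So some block is $\sqrt k\,\gamma$-shattered, and $d(a\gamma)\ge1+\lfloor V_\gamma/k\rfloor\ge d(\gamma)/k$.

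*Part 3.* If $\mathcal H_A$ $\gamma$-shatters $k$ points, so does the unclipped class. For $u\in\mathbb R^k$, let $f_u$ have least norm among the functions for which $u_i-f(x_i)$ does not depend on $i$. The map $u\mapsto f_u$ is linear, so this common difference has the form $\sum_i\beta_iu_i$. By part 1, $\|f_u\|_K\le A$ on the cube $[-\gamma,\gamma]^k$.

Take the $\lfloor k/2\rfloor$ indices with the smallest $|\beta_i|$. Any values in $[-\gamma,\gamma]$ on these indices extend to a point of the cube with $\sum_i\beta_iu_i=0$. Then $f_u$ takes these values, so $V_\gamma\ge\lfloor k/2\rfloor$. $\square$

### Proof of Lemma 3.1

For a node $a$ of depth $j$, let $\theta^a(x)$ be the $j$ entries at $x$ along the path to $a$. Put
$$Z_a(\mathbf y)=\prod_{i=1}^{n+1}\frac{P(y_i\mid u_i,\theta^a(x_i))}{P(y_i\mid u_i)} .$$
After integrating out $\xi$, the density $dQ/d\Pi$ is the average of $Z_{a'}$ over all leaves $a'$.

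Let $a_0,\dots,a_J$ be the path from the root to the true leaf. Condition on this path, its entries, the inputs and the labels. If the last common ancestor of $a'$ and $a_J$ is $a_j$, then $Z_{a'}$ has conditional mean $Z_{a_j}$, because the inputs are distinct. Here $Z_{a_0}=1$, and for $j\ge1$ the fraction of such leaves is at most $1/M_j$.

Let $0<s\le1$. Jensen's inequality, the bound $\log(1+x)\le x^s/s$ and the subadditivity of $x^s$ give
$$\mathbb E\,\mathrm{KL}(Q\|\Pi)\le\mathbb E\log\Big(1+\sum_{j=1}^J\frac{Z_{a_j}}{M_j}\Big)\le\frac1s\sum_{j=1}^JM_j^{-s}(\mathbb E\zeta_j^s)^{n+1}.\tag3$$
In the last expression $\zeta_j=P(Y\mid U,\Theta_1,\dots,\Theta_j)/P(Y\mid U)$, and the expectation is in the scalar model.

Let $\mathbb E_0$ refer to the law with the same conditional marginals under which $Y$ and $(\Theta_1,\dots,\Theta_j)$ are independent given $U$. Then
$$\mathbb E\zeta_j^s=\mathbb E_0\zeta_j^{1+s},\qquad\mathbb E_0\zeta_j=1,\qquad\mathbb E_0[\zeta_j\log\zeta_j]\le v_j/n .$$
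Comparing second derivatives shows that
$$x^{1+s}-1-(1+s)(x-1)\le2es\,(x\log x-x+1)\qquad(0\le x\le e^{1/s}).$$
For larger $x$ the left side is at most $x^{1+s}$.

The vector $(\Theta_1,\dots,\Theta_j)$ takes at most $7^J$ values, and $\zeta_j\le1/P(\Theta_1,\dots,\Theta_j\mid U)$. Hence $\mathbb E[\zeta_j^s;\ \zeta_j>e^{1/s}]\le7^Je^{1-1/s}$. Choose $1/s=1+\log(7^Jn)\le C\ell$. Then
$$\mathbb E\zeta_j^s\le1+\frac{2esv_j+1}n,\qquad(\mathbb E\zeta_j^s)^{n+1}\le e^{4esv_j+2}.$$
So (3) is at most $(Je^2/s)\exp(-sC_1\ell^2)$, which is below $\eta^2$ when $C_1$ is large. $\square$

### Proof of Lemma 4.1

By reflection it suffices to treat a move to the right. Write $d=d(\gamma)$.

*Step 1: reduction to two labels.* Since $t_0$ is optimal, there are subgradients $g(y)$ of $L(y,\cdot)$ at $t_0$, relative to $T$, with $\mathbb Eg(Y)=0$. The laws on the support of $Y$ under which $g$ has mean zero form a polytope. Its vertices have at most two atoms, and $t_0$ is optimal for each of them.

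Write the law of $Y$ as a mixture of vertices, and draw the index $W$ of the vertex given $Y$, independently of $b$. Then $\mathrm I(b;Y\mid W)\le\mathrm I(b;Y)$. The desired bound is affine in the information, so we may condition on $W$.

We may thus assume that there are at most two labels. Call them $0$ and $1$, with losses $L_0,L_1$ and right derivatives $L_0',L_1'$. The left side of the lemma is nonpositive unless both labels occur and one derivative is negative at $t_0$. So assume that $p=\Pr(Y=1)\in(0,1)$ and $L_1'(t_0)<0$. Optimality then forces $L_0'(t_0)>0$.

*Step 2: a family of pairs.* We use a form of Schervish's representation of binary losses [15]. Let $\sigma(u)=1/(1+e^{-u})$. On the interval $S=\{t:L_1'(t)<0<L_0'(t)\}$ put
$$w=L_0'-L_1',\qquad\lambda=\log\frac{L_0'}{|L_1'|},\qquad c=\sigma(\lambda),\qquad\kappa=w\,\sigma'(\lambda)=\Big(\frac1{L_0'}+\frac1{|L_1'|}\Big)^{-1}.$$
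On $S$ the function $L_0'$ is nondecreasing and $|L_1'|$ is nonincreasing. So $\lambda$ is nondecreasing, and neither $\log L_0'$ nor $\log|L_1'|$ changes by more than $\lambda$ does. This gives the first of the inequalities
$$\kappa(t)\le e^{|\lambda(t)-\lambda(t')|}\kappa(t'),\qquad\sigma'(u)\le e^{|u-u'|}\sigma'(u'),\tag4$$
and the second holds because $|(\log\sigma')'|\le1$.

Let $Q_q$ give probability $q$ to label $1$. Its risk has right derivative $w(c-q)$ on $S$. This derivative is nonpositive to the left of $S$ and nonnegative to the right.

Let $-\infty<a_0<a_1\le\infty$, and suppose that the interval $S'=\{t\in S:a_0<\lambda(t)<a_1\}$ has positive length. Its two endpoints are then optimal predictions for $Q_{\sigma(a_0)}$ and $Q_{\sigma(a_1)}$. For this pair the infimum in (2) is attained between these endpoints. So for $0<\delta\le1$,
$$\Delta\ge\frac12\int_{S'}w\,\min\big(c-\sigma(a_0),\,\sigma(a_1)-c\big)\,dt\ge\frac\delta{2e}\int_{a_0+\delta\le\lambda\le a_1-\delta}\kappa\,dt.\tag5$$
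The same pair satisfies
$$h^2\le\mathrm{KL}(Q_{\sigma(a_1)}\|Q_{\sigma(a_0)})=\int_{a_0}^{a_1}\big(\sigma(a_1)-\sigma(u)\big)\,du,\tag6$$
$$h^2\le2\big(\sigma(a_1)-\sigma(a_0)\big).\tag7$$

*Step 3: a local estimate.* Let $\Omega$ be a closed interval of length $\delta\in(0,1]$, and let $a\in\Omega$. Let $\Gamma\subset S$ be an interval of length $m\le\gamma$ with $\lambda(\Gamma)\subset\Omega$. We claim that
$$\delta\int_\Gamma\kappa\,dt\le C\rho_n\Big(1+\frac{n\,\sigma'(a)\,\delta^2}{d}\Big).\tag8$$

Assume $m>0$. Let $\mu(E)$ be the length of $\{t\in S:\lambda(t)\in E\}$. For a large absolute constant $C_0$ put
$$k=\Big\lceil\sqrt{C_0\,n\,\sigma'(a)\,\delta^2/d}\,\Big\rceil,\qquad\delta_i=\frac{2^{-i}\delta}k,\qquad m_i=\frac{2^im}k .$$

We construct closed intervals $\Omega_i$ of length $\delta_i$ with $\mu(\Omega_i)\ge m_i$. One of the $k$ equal parts of $\Omega$ serves as $\Omega_0$. Let $3\Omega_i$ be the interval with the same centre as $\Omega_i$ and three times its length. If $\mu(3\Omega_i)\ge12m_i$, one of its six equal parts serves as $\Omega_{i+1}$. Otherwise we stop. The construction does stop, because $\mu$ has total mass at most $2$.

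Let $i$ be the last index, and take the pair of Step 2 given by the endpoints of $3\Omega_i$. Since $\sum_j\delta_j\le2$, every point of $3\Omega_i$ is within distance $3$ of every point of $\Omega$. By (4) and (6),
$$nh^2\le Cn\,\sigma'(a)\,\delta_i^2\le\frac{C\,d}{C_0\,4^i}.$$
The optimal predictions are less than $12m_i\le12\cdot2^i\gamma$ apart. By Lemma 2.1,
$$d(6\cdot2^i\gamma)\ge\frac{d}{72\cdot4^i}.$$
So the pair is admissible when $C_0$ is large. Now (4) and (5) give
$$\rho_n\ge\frac{\delta_im_i}{2e^4}\,\sup_\Gamma\kappa\ge\frac{\delta}{2e^4k^2}\int_\Gamma\kappa\,dt,$$
which proves (8).

*Step 4: summation.* Put $\pi=\Pr(b=1)$, which we may assume positive, and $q=\Pr(Y=1\mid b=1)$. Optimality of $t_0$ gives $c(t_0)\ge p$. The left side of the lemma is at most
$$\pi\int_\Gamma w(q-c)\,dt,\qquad\Gamma=\{t\in S\cap[t_0,t_0+\gamma]:c(t)<q\}.\tag9$$
We may assume $q>p$. Write $p=\sigma(\alpha)$ and $q=\sigma(\beta)$, where $\beta\le\infty$, and put
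$$D=\mathrm{KL}(Q_q\|Q_p)=\int_\alpha^\beta(q-\sigma(u))\,du .$$
Then $\lambda(\Gamma)\subset[\alpha,\beta)$, $\pi q\le p$ and $\pi D\le\mathrm I(b;Y)$. It suffices to bound (9) by $C\rho_n(1+n\pi D/d)$.

Suppose first that $\delta=\beta-\alpha\le1$. By (4), $w(q-c)\le e\delta\kappa$ on $\Gamma$, and $D\ge\sigma'(\alpha)\delta^2/(2e)$. So the bound follows from (8).

Now let $\beta-\alpha>1$. For integers $i\ge0$ with $\alpha+i<\beta$, put $c_i=\sigma(\alpha+i)$, and let $\Gamma_i$ be the part of $\Gamma$ where $\alpha+i\le\lambda<\alpha+i+1$. By (4) and (8),
$$\int_{\Gamma_i}w(q-c)\,dt\le C\rho_n\Big(\frac{q-c_i}{c_i(1-c_i)}+\frac{n(q-c_i)}d\Big).\tag{10}$$

The integrand defining $D$ is decreasing, so $\sum_{i\ge1}(q-c_i)\le D$. By (4) we also have $q-p\le C\,(q-\sigma(\alpha+\tfrac12))\le2CD$. Thus the second terms of (10) sum to at most $C\rho_nnD/d$, as required.

The indices fall into three groups.

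(a) If $c_i\le1/2$, then $1/c_i\le2e^{-\alpha-i}$. After multiplication by $\pi$, the first terms of (10) for these indices sum to at most $C\rho_n\pi q/p\le C\rho_n$.

(b) If $c_i>1/2$ and $1-c_i>d/(2n)$, the first term of (10) is at most four times the second.

(c) The remaining sets $\Gamma_i$ form an interval $\Gamma^*$ on which $c>1/2$ and $1-c\le d/(2n)$. For these we do not use (10). On $\Gamma^*$ we have $w(q-c)\le2\kappa$, so it suffices to show that $\int_{\Gamma^*}\kappa\,dt\le C\rho_n$.

Let $a_0$ and $a_1$ be the infimum and supremum of $\lambda$ on $\Gamma^*$. For $a\ge a_0$ we have $\sigma'(a)\le d/(2n)$. So by (8), the parts of $\Gamma^*$ where $\lambda\le a_0+1$ or $\lambda\ge a_1-1$ contribute at most $C\rho_n$. The second part is empty if $a_1=\infty$.

If the rest of $\Gamma^*$ has positive length, take the pair of Step 2 given by $a_0,a_1$. Its optimal predictions lie in the closure of $\Gamma^*$, so they are at most $\gamma$ apart. By (7), $nh^2\le d$. The pair is therefore admissible, and (5) with $\delta=1$ bounds the integral of $\kappa$ over the rest of $\Gamma^*$ by $2e\rho_n$. $\square$
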